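\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}

\begin{document}
\title{Worst-Case Slowdown of Signum Average Tracking Observers by Time-Based Generators: A Layered Network Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, it is shown that a time-based generator can delay the distributed average tracking observer that it is meant to accelerate. The observer combines a linear consensus term, whose gain comes from the generator, with an edge-wise signum term. Its exact settling time is compared with that of the signum term alone, for the same initial error and no disturbance, on connected unweighted undirected graphs with $m$ edges. Let $q\le 1/2$ be the contraction factor for which the generator is tuned. Firstly, in the limit of large initial errors, the ratio of the two settling times is at most $q\sqrt m$, and there are graphs on which every generator gives at least $(1/2-o(1))q\sqrt m$. Secondly, the worst ratio over graphs, initial errors and generator shapes is of order exactly $m$, for every such $q$. Thirdly, for a constant linear gain the worst ratio lies between the orders $m^{2/5}$ and $\sqrt m\ln m$. Furthermore, a signum--Laplacian inequality used in the existing analysis is shown to hold on only finitely many graphs of each maximum degree, and an asymptotically sharp replacement is proved. Finally, some examples are evaluated in closed form.
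\end{abstract}

\section{Introduction}
In distributed average tracking, each agent of a network has to follow the mean of reference signals that are measured at different agents \cite{Kia}. Linear consensus feedback \cite{Olfati} removes disagreement asymptotically. Feedback of the signs of neighboring differences removes it in finite time \cite{CCR}. The two couplings are often applied together, both in average tracking \cite{Zhao} and in synchronization \cite{Coraggio}.

The settling time of the signum protocol grows with the initial error. This dependence can be removed by superlinear feedback \cite{Polyakov} or by a gain that diverges at the deadline \cite{Song}. The time-based generator \cite{Morasso,Ning} is a bounded alternative, which contracts the error by a chosen factor before a chosen deadline. A residual remains, and this is unavoidable for linear-growth feedback with an integrable gain \cite{AbdelAal}. Chen, Zhao, Wen, Shi and Yu \cite{Chen} therefore combined a generator with a signum term in their observers for double-integrator agents. The generator shrinks the error, and the signum term removes what is left.

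The analysis of such designs uses a Lyapunov function that is decreased by both terms, so the estimated settling time improves as the linear gain grows. Whether the actual settling time improves does not seem to have been asked. Without the linear term, the protocol is the total variation flow on a graph, whose extinction time is bounded below by a dual norm and above by a multiple of the Euclidean norm \cite{Bungert,Mazon}. These bounds do not determine the effect of adding a linear term.

There is a reason for doubt. The linear term moves error along routes of low electrical resistance, whereas the signum term carries it at a bounded rate on each edge. It is known from maximum flow algorithms that an electrical flow can overload one edge by a factor of order $\sqrt m$, when that edge competes with many long parallel paths \cite{CKMST}. We borrow this static configuration. The further work is to make the overload survive the contraction by the generator, to turn it into a statement about exact settling times, and to amplify it by letting the two terms act alternately. The effect resembles Braess's paradox \cite{Braess}, with a feedback term added in place of a road.

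Four contributions are made, all for connected unweighted undirected graphs. The first three concern the disturbance-free error dynamics and a contraction factor $q\le1/2$ where a generator is used. Firstly, for any given generator and large initial errors, the worst slowdown is shown to be $q\sqrt m$ up to an asymptotic factor of two. The lower bound holds for every generator shape, including the polynomial one of \cite{Chen,Ning}. Secondly, the worst slowdown over all generator shapes is shown to be of order $m$. Thirdly, a constant linear gain is also shown to cause an unbounded slowdown, but never more than order $\sqrt m\ln m$. The slowdown of order $m$ is thus due to the time variation of the gain. Finally, the inequality stated as Lemma 4 of \cite{Chen}, following \cite{Ghapani}, is shown to be false on all but finitely many graphs of each maximum degree. It is replaced by an estimate with an asymptotically optimal constant.

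Section \ref{sec2} fixes the model. Section \ref{sec3} develops the tools and proves the four theorems. Section \ref{sec4} contains the examples, and Section \ref{sec5} concludes the paper.

\section{Mathematical preliminaries}\label{sec2}
\subsection{Notations}
The all-one vector is $\mathbf 1$, and $s_+=\max\{s,0\}$. The function $\sgn$ acts componentwise, with $\sgn(0)=0$. Its set-valued version $\Sgn$ differs only in that $\Sgn(0)=[-1,1]$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Differential relations hold almost everywhere. Positive parts and absolute values are differentiated using the fact that an absolutely continuous function has zero derivative at almost every point of a level set.

\subsection{Graph Theory}
\begin{assumption}\label{as}
The communication graph is simple, unweighted, undirected and connected. It has $n\ge2$ agents and $m$ edges.
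\end{assumption}
This assumption is in force throughout. Let $D$ be the incidence matrix, $L=DD^T$ the Laplacian, $L^+$ its pseudoinverse, and $\lambda_2$ its least positive eigenvalue. The set of edges leaving a set $S$ of agents is $\partial S$. For every edge vector $F$,
\begin{equation}\label{cut}
\Big|\sum_{i\in S}(DF)_i\Big|\le\sum_{e\in\partial S}|F_e|.
\end{equation}

\subsection{Time-Based Generator}
A time-based generator is a nondecreasing $C^1$ function $\xi$ with $\xi(0)=\dot\xi(0)=0$ and $\xi\equiv1$ on $[t_s,\infty)$. With parameters $b_1>0$, $k>1$ and $\delta>0$, it produces the gain
\begin{equation}\label{tbg}
h(t)=\frac{b_1k\,\dot\xi(t)}{1-\xi(t)+\delta},\qquad \int_0^{t_s}h=b_1k\ln(1+1/\delta).
\end{equation}
\begin{definition}
A \emph{generator gain} with deadline $t_s$ is a continuous function $h\ge0$, not identically zero, that vanishes at $0$ and on $[t_s,\infty)$. Its \emph{contraction factor} is $q=\exp(-\lambda_2\int_0^{t_s}h)$.
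\end{definition}
Every generator gain has the form (\ref{tbg}). Indeed, choose the parameters to match its integral and set
\[
\xi(t)=(1+\delta)\Big[1-\exp\Big(-\frac1{b_1k}\int_0^th\Big)\Big].
\]
Several generators used in succession again give a generator gain. The tuning rule $b_1\ge1/(2\lambda_2)$ of \cite{Chen} gives $q\le(\delta/(1+\delta))^{k/2}$, so $q\le1/2$ whenever $\delta\le1/3$.

\subsection{Problem Description}
Let $r$ be the vector of reference signals, with mean $\bar r$. The average tracking observer of \cite[Section III-D]{Chen} is
\begin{align*}
\dot\alpha&=\beta-h(t)L\alpha-b_2D\sgn(D^T\alpha),\\
\dot\beta&=\ddot r-h(t)L\beta-c_2D\sgn(D^T\beta),
\end{align*}
where $\alpha$ and $\beta$ have the same initial sums as $r$ and $\dot r$. Suppose that the references have a common velocity and that $\beta(0)=\dot r(0)$. Then $\beta\equiv\dot r$, and the scaled position error $x=(\alpha-\bar r\mathbf 1)/b_2$ satisfies
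\begin{equation}\label{sys}
\dot x=-h(t)Lx-D\sigma,\qquad \sigma\in\Sgn(D^Tx),\qquad x(0)=x^0,\qquad \mathbf 1^Tx^0=0.
\end{equation}
The scaled velocity error obeys the same equation whenever the reference accelerations agree.

A \emph{gain} is any locally bounded measurable function $h\ge0$. Filippov solutions of (\ref{sys}) exist \cite{Filippov}. They are unique, because $D\Sgn(D^Tx)$ is the subdifferential of the convex function $\|D^Tx\|_1$, and so the distance between two solutions cannot increase.

\begin{definition}
The settling time $T_h(x^0)$ is the first time at which the solution of (\ref{sys}) vanishes. The settling time for $h\equiv0$ is $T_0(x^0)$. For $x^0\ne0$, the \emph{slowdown} is $T_h(x^0)/T_0(x^0)$.
\end{definition}
The problem is to find how large the slowdown can be. If $x(t)$ is a solution for the gain $h(t)$ and $\rho>0$, then $\rho x(t/\rho)$ is a solution for the gain $h(t/\rho)/\rho$. In particular, $T_0(\rho x^0)=\rho T_0(x^0)$.

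\section{Main Results}\label{sec3}
\subsection{Settling Times and Layered Graphs}
The first lemma collects standard estimates; compare \cite{Bungert,Mazon}.
\begin{lemma}\label{basic}
The following statements hold for every gain.
\begin{enumerate}
\item Until time $T_h$, the quantity $\|x\|_1/2$ decreases at rate at least $|\partial S(t)|\ge1$, where $S(t)=\{i:x_i(t)>0\}$.
\item $T_h(x^0)\le\|x^0\|_2/\sqrt{\lambda_2}$.
\item $x^0=DF$ for some $F$ with $\|F\|_\infty\le T_0(x^0)$, and $\|x^0\|_1/2\le mT_0(x^0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\mathbf 1^Tx=0$, one has $\|x\|_1/2=\sum_i(x_i)_+$, whose derivative is $\sum_{i\in S}\dot x_i$. Edges inside $S$ cancel in this sum, and each edge of $\partial S$ contributes at most $-1$. The second statement follows from
\[
\tfrac12\tfrac{d}{dt}\|x\|_2^2\le-\|D^Tx\|_1\le-\sqrt{\lambda_2}\,\|x\|_2 .
\]
For the third, take $F=\int_0^{T_0}\sigma$ along the solution with $h\equiv0$, and apply (\ref{cut}) to $S(0)$.
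\end{proof}

All lower bounds will use \emph{layered graphs}. Such a graph consists of layers $0,\dots,p$ of sizes $w_0,\dots,w_p$. Two agents are adjacent exactly when they belong to consecutive layers. The edges between layers $i-1$ and $i$ form \emph{link} $i$, which has \emph{capacity} $\kappa_i=w_{i-1}w_i$ and \emph{resistance} $1/\kappa_i$. A link of capacity one is a \emph{bridge}.

By uniqueness, a solution that is initially constant on each layer remains so. Only such solutions are considered on layered graphs, and $x_l$ then denotes the value on layer $l$. Put $U_i=\sum_{l\ge i}w_lx_l$, so that $U_0=U_{p+1}=0$ and $w_lx_l=U_l-U_{l+1}$. System (\ref{sys}) is equivalent to
\begin{equation}\label{U}
\dot U_i=-\kappa_i\big[h(t)(x_i-x_{i-1})+\sigma_i\big],\qquad\sigma_i\in\Sgn(x_i-x_{i-1}).
\end{equation}
Write $\mu=\|x^0\|_1$, where the norm is taken over all agents. Lemma \ref{basic} gives $|U_i|\le\mu/2$ and $|x_l|\le\mu/w_l$ at all times. If $U_*$ belongs to a bridge, then $|\dot U_*|\le1$ whenever $h=0$. Hence, for a generator gain,
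\begin{equation}\label{bridge}
U_*(t_s)>0\quad\Longrightarrow\quad T_h\ge t_s+U_*(t_s).
\end{equation}

The next lemma identifies nonlinear eigenvectors in the sense of \cite{Bungert}.
\begin{lemma}\label{eigen}
Suppose that $x^0\ne0$, that $|U_i(0)|\le\kappa_i$ on every link, and that $U_i(0)=\kappa_i\sgn(x_i^0-x_{i-1}^0)$ whenever $x_i^0\ne x_{i-1}^0$. Then $T_0(x^0)=1$.
\end{lemma}
\begin{proof}
For $t<1$, the function $(1-t)x^0$ solves (\ref{U}) with $h=0$ and $\sigma_i=U_i(0)/\kappa_i$.
\end{proof}

Between two layers with small values, the two feedback terms equalize the $U_i$ in different ways. The linear term produces their resistance-weighted mean. The signum term copies the value on the narrowest link.
\begin{lemma}\label{equal}
Let $a<b$ be layers with $|x_a|,|x_b|\le\eta$ at all times. Let $\nu$ be the number of agents strictly between them, and let $I=\{a+1,\dots,b\}$. Put
\[
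R=\sum_{i\in I}\frac1{\kappa_i},\qquad \bar U=\frac1R\sum_{i\in I}\frac{U_i}{\kappa_i}.
\]
\begin{enumerate}
\item If $\tau=\int_{t_0}^{t_1}h>0$, then for all $i\in I$,
\begin{equation}\label{heat}
|U_i(t_1)-\bar U(t_0)|\le\nu\eta+\mu\sqrt{\frac{\nu R}{\tau}}+\frac{2\eta\tau+(b-a)(t_1-t_0)}{R}.
\end{equation}
\item Suppose that all links of $I$ except one link $i_*$ have capacity at least $\kappa$. If $h=0$ on $[t_0,t_1]$ and $t_1-t_0=\mu/\kappa$, then for all $i\in I$,
\begin{equation}\label{pause}
|U_i(t_1)-U_{i_*}(t_0)|\le\nu\eta+\mu\kappa_{i_*}/\kappa .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For $a\le l\le b$ put $z_l=(|x_l|-\eta)_+\sgn(x_l)$, so that $z_a=z_b=0$. Define
\[
Q=\sum_lw_l|z_l|,\qquad Z=\sum_lw_lz_l^2,\qquad \mathcal E=\sum_{i\in I}\kappa_i(z_i-z_{i-1})^2 .
\]
Any two of the $U_i$ with $i\in I$ differ by at most $\nu\eta+Q$.

For the first statement we use an argument of Nash type \cite{Nash}. Summation by parts gives $\dot Z=2\sum_{i\in I}(z_i-z_{i-1})\dot U_i$. The map $x_l\mapsto z_l$ is nondecreasing and $1$-Lipschitz. Thus (\ref{U}) and the Cauchy--Schwarz inequality give
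\begin{equation}\label{Z1}
\dot Z\le-2h\mathcal E,\qquad\max_lz_l^2\le R\mathcal E .
\end{equation}
Since $Z\le\mu\max_l|z_l|$, it follows that $\dot Z\le-2hZ^2/(\mu^2R)$. Therefore
\begin{equation}\label{Z2}
Z(t_1)\le\frac{\mu^2R}{2\tau},\qquad Q(t_1)\le\sqrt{\nu Z(t_1)}\le\mu\sqrt{\frac{\nu R}{\tau}} .
\end{equation}
Moreover, $R\dot{\bar U}=-h(x_b-x_a)-\sum_{i\in I}\sigma_i$. Integrating this identity and combining it with (\ref{Z2}) proves (\ref{heat}).

For the second statement, consider a maximal run of consecutive layers between $a$ and $b$ on which $x_l>\eta$, or on which $x_l<-\eta$. It is bounded by two links of $I$, and its contribution to $\dot Q$ is minus the sum of their capacities. At least one of these links differs from $i_*$. Hence $\dot Q\le-\kappa$ while $Q>0$, and $Q(t_0)\le\mu$ gives $Q(t_1)=0$. Together with $|\dot U_{i_*}|\le\kappa_{i_*}$, this proves (\ref{pause}).
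\end{proof}

Once all the $U_i$ are large, the generator can reduce them only by about its contraction factor.
\begin{lemma}\label{slow}
Consider a layered graph that has a bridge and satisfies $w_0=w_p=N\ge3$ and $n\le3N$. Let $R$ be the total resistance of its links, and let $\gamma=4N^2/n^2$. Then $\lambda_2\le3/(NR)$. If $U_i(t_0)\ge M\ge0$ on every link, then on every link
\[
U_i(t_1)\ge\gamma M\exp\Big(-\lambda_2\int_{t_0}^{t_1}h\Big)-m(t_1-t_0),\qquad t_1\ge t_0 .
\]
\end{lemma}
\begin{proof}
Equation (\ref{U}) reads $\dot U=-h\mathcal AU-(\kappa_i\sigma_i)_i$, where
\[
(\mathcal AU)_i=\kappa_i\Big(\frac{U_i-U_{i+1}}{w_i}+\frac{U_i-U_{i-1}}{w_{i-1}}\Big).
\]
The matrix $\mathcal A$ represents $L$ on the zero-sum vectors that are constant on layers. Its off-diagonal entries are nonpositive and its row sums are nonnegative. Hence $e^{-\tau\mathcal A}$ is entrywise nonnegative, with row sums at most one.

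Let $y_i=\sum_{l<i}w_l$. Evaluating $U$ for the zero-sum state whose only jump is at link $i'$ gives
\[
(\mathcal A^{-1})_{ii'}=\frac{y_{\min(i,i')}\,(n-y_{\max(i,i')})}{n\kappa_{i'}}
\in\Big[\frac{N^2}{n\kappa_{i'}},\frac{n}{4\kappa_{i'}}\Big].
\]
By the Perron--Frobenius theorem, the least eigenvalue $\lambda$ of $\mathcal A$ has a positive eigenvector $\Phi$. Normalize it by $\max_i\Phi_i=1$. The displayed bounds give $\min_i\Phi_i\ge\gamma$ and $\lambda\le n/(N^2R)\le3/(NR)\le1$.

The remaining nonzero eigenvalues of $L$ come from zero-sum vectors supported on one layer. They are vertex degrees, and hence at least one. Thus $\lambda=\lambda_2$. The last claim follows by variation of constants from $U(t_0)\ge M\Phi$ and $|\kappa_i\sigma_i|\le m$.
\end{proof}

\subsection{Slowdown by a Given Generator}
For $v\ge2$, let $\mathcal H(v,N)$ be the layered graph with layer sizes
\[
N,\ 1,\ \underbrace{v,\dots,v}_{v^2+1},\ 1,\ 1,\ N .
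\]
The run of layers of size $v$ is called the pipe. There are $\nu=v^3+v+3$ agents outside the two end layers, and we take $N\ge\nu$. The graph has $p=v^2+5$ links, and
\[
m=v^4+2v+1+2N,\qquad R=2+\frac2v+\frac2N .
\]
Define $x^0$ to be $v/(N+1)$ on the first two layers, $-(v+1)$ on the first pipe layer, and zero in the interior of the pipe. On the last pipe layer and the layer after it, let $x^0$ be $(v^2+1)/(v+1)$. On the last two layers, let it be $-1/(N+1)$. The values $U_i(0)$ are then, in order,
\[
-\frac{Nv}{N+1},\quad -v,\quad \underbrace{v^2,\dots,v^2}_{v^2},\quad \frac{v(v-1)}{v+1},\quad -1,\quad -\frac N{N+1}.
\]
Lemma \ref{eigen} applies, so $T_0(x^0)=1$. Also $\mu=2(v^2+v+1)$, and the weighted mean over all links is
\begin{equation}\label{mean}
\bar U(0)=\frac1R\Big(v^2-1-\frac2{v+1}-\frac{v+1}{N+1}\Big)=u(v)+O\Big(\frac{v^2}N\Big),
\qquad u(v)=\frac{v(v-1)}2-\frac v{(v+1)^2}.
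\end{equation}
Write $\mathcal H_v=\mathcal H(v,\lceil v^{7/2}\rceil)$ for large $v$. This graph has $m\sim v^4$ edges.

\begin{theorem}\label{given}
Let $h$ be a generator gain with contraction factor $q\le1/2$.
\begin{enumerate}
\item On every graph and for every initial error,
\[
T_h(x^0)\le q\sqrt m\;T_0(x^0)+\big(1+\sqrt{nm/\lambda_2}\big)t_s .
\]
In particular, $\limsup_{\rho\to\infty}T_h(\rho x^0)/T_0(\rho x^0)\le q\sqrt m$ for $x^0\neq0$.
\item On $\mathcal H_v$, with $x^0$ as above,
\[
\liminf_{\rho\to\infty}\frac{T_h(\rho x^0)}{T_0(\rho x^0)}\ge\Big(\frac12-o(1)\Big)q\sqrt m .
\]
Here $o(1)$ tends to zero as $v\to\infty$, uniformly in $h$ and $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tau=\int_0^{t_s}h$. Since $\|D\sigma\|_2\le\sqrt{nm}$, variation of constants gives
\begin{equation}\label{voc}
\|x(t_s)-e^{-\tau L}x(0)\|_2\le\sqrt{nm}\;t_s .
\end{equation}
As $\lambda_2\tau\ge\ln2>1/2$, the function $\sqrt\lambda\,e^{-\lambda\tau}$ decreases for $\lambda\ge\lambda_2$. With $F$ from Lemma \ref{basic}, one obtains
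\[
\|e^{-\tau L}DF\|_2\le q\sqrt{\lambda_2}\,\|F\|_2\le q\sqrt{\lambda_2m}\;T_0(x^0).
\]
The second statement of Lemma \ref{basic}, applied from time $t_s$, now proves the upper bound.

For the lower bound, consider $\mathcal H(v,N)$ with $\theta=\nu/N\le1/5$, and start from $\rho x^0$. Below, $\mu$ and $\bar U(0)$ refer to $x^0$. Lemma \ref{slow} gives $\lambda_2\sqrt{\nu N}\le\frac32\sqrt\theta<\ln2$. Hence there is a time $t_1<t_s$ with $\int_0^{t_1}h=\sqrt{\nu N}$. Apply (\ref{heat}) on $[0,t_1]$ to the two end layers, with $\eta=\rho\mu/N$. On every link,
\[
U_i(t_1)\ge\rho\big(\bar U(0)-C\mu\theta^{1/4}\big)-pt_s .
\]
If the bracket is positive, then Lemma \ref{slow} on $[t_1,t_s]$ shows that the bridge satisfies
\begin{equation}\label{low}
\liminf_{\rho\to\infty}\frac{U_*(t_s)}\rho\ge\frac{q}{(1+\theta/2)^2}\big(\bar U(0)-C\mu\theta^{1/4}\big).
\end{equation}
On $\mathcal H_v$ one has $\theta\to0$, $\mu=O(v^2)$ and $\bar U(0)\sim v^2/2\sim\sqrt m/2$. The claim follows from (\ref{bridge}) and $T_0(\rho x^0)=\rho$.
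\end{proof}

\begin{remark}
Theorem \ref{given} gives a tuning rule. If $q\le\min\{1/2,m^{-1/2}\}$, the limiting slowdown for large errors is at most one. No rule of the form $q\le q_0$, with $q_0$ independent of the graph, has this property.
\end{remark}

\subsection{Slowdown by the Worst Generator}
In the preceding construction, the linear term pushes error out of a long wide pipe and across a short narrow link. The signum term can then spread this error through another long pipe, from which it can be pushed across a still narrower link. Repeating the two steps gives the largest possible order of slowdown.

\begin{theorem}\label{worst}
For every graph and every gain, $T_h(x^0)\le mT_0(x^0)$. Conversely, there is an absolute constant $c>0$ with the following property. For every sufficiently large $m$, there are a graph with at most $m$ edges and an initial error with $T_0(x^0)=1$ such that, for every $q\in(0,1/2]$,
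\begin{enumerate}
\item some generator gain with contraction factor $q$ satisfies $T_h(x^0)\ge cm$;
\item some generator gain with contraction factor $q$ and deadline $t_s>1$ satisfies $T_h(x^0)\ge t_s+cqm$.
\end{enumerate}
\end{theorem}
In the second case, the observer meets the deadline when the generator is switched off, and overruns it by at least $cqm$ when the generator is switched on.

\begin{proof}
The upper bound follows from the first and third statements of Lemma \ref{basic}. The lower bounds are proved in five steps.

\emph{Step 1: the graph.}
Put $K_j=2^{j+6}$, $\varepsilon_j=1/K_j$ and $\Pi_j=K_1\cdots K_j$, with $\Pi_0=1$. Then $\sum_{j\ge1}\varepsilon_j=1/64$. For large $J$, the intervals $[\Pi_J^6,\Pi_J^7]$ and $[\Pi_{J+1}^6,\Pi_{J+1}^7]$ overlap. Hence every sufficiently large power of two $W$ can be written as $W=d_1\cdots d_J$, where $J\ge2$ and each $d_j$ is a power of two in $[K_j^6,K_j^7]$. Define
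\[
g_0=W,\qquad g_j=g_{j-1}/d_j,\qquad v_j=K_jg_{j-1},\qquad \ell_j=K_j(v_j/g_j)^2=K_j^3d_j^2 .
\]
In particular, $g_J=1$.

The graph is layered and symmetric about a central layer. Its right half consists of sections $j=1,\dots,J$, and section $j$ has the layer sizes
\[
\underbrace{v_j,\dots,v_j}_{\ell_j+1},\ A_j,\ g_j,\ g_j,\ B_j .
\]
The run of layers of size $v_j$ is \emph{pipe} $j$. The link between the two layers of size $g_j$ is \emph{gate} $j$, so gate $J$ is a bridge. The central layer is the first layer of pipe $1$. The symbols $A_j$ and $B_j$ are used both for the layers and for their sizes. Let $\nu_j$ and $\nu_j'$ count the agents strictly between the central layer and $A_j$ and $B_j$, respectively. The sizes are defined recursively by
\[
A_j=K_j\nu_j,\qquad B_j=K_j^3\nu_j' .
\]

Let $I_j$ and $I_j'$ be the sets of links between the central layer and $A_j$ and $B_j$, respectively. Since $A_j\ge\ell_jv_j\ge v_j^3/g_j^2$, one has
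\begin{equation}\label{F2}
A_jg_j\ge v_j^2 .
\end{equation}
For $j\ge2$, one has $g_{j-2}\ge K_jg_{j-1}$. Hence every layer from the center to $A_j$, except the two layers of gate $j-1$, has size at least $K_jg_{j-1}$. Consequently,
\begin{equation}\label{F1}
\kappa_i\ge K_jg_{j-1}^2\quad\text{for every link } i\in I_j\text{ other than gate }j-1 .
\end{equation}

\emph{Step 2: the number of edges.}
Since $\nu_j'\le2K_j\nu_j$, the first $j$ sections contain at most $K_j^5\nu_j$ agents. Also $g_{j-1}\le W/\Pi_{j-1}^6$, so pipe $j$ contains at most $2\ell_jv_j\le2K_j^{18}W/\Pi_{j-1}^6$ agents. With $\nu_0=K_0=0$, it follows that
\[
\nu_j\le K_{j-1}^5\nu_{j-1}+2K_j^{18}W/\Pi_{j-1}^6 .
\]
The series $\sum_jK_j^{s}/\Pi_{j-1}$ converges for every fixed $s$. Dividing by $\Pi_{j-1}^5$ and summing therefore gives $\nu_j\le CW\Pi_{j-1}^5$.

Every link in section $j$, including the link entering it, has one side of size at most $v_j$. These links thus contain at most
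\[
2v_jK_j^5\nu_j\le CW^2K_j^6/\Pi_{j-1}
\]
edges. Summing over $j$ shows that the graph has at most $C_0W^2$ edges, for an absolute constant $C_0$. Given $m$, take the largest power of two $W$ with $C_0W^2\le m$. Then $M:=v_1^2\ge cm$.

\emph{Step 3: the initial error.}
The initial error is odd about the central layer. By uniqueness the solution remains odd, so it vanishes on the central layer and $U$ is even.

Cut the right half at the last link of pipe $1$ and at the $J$ gates. Let $x^0$ vanish before the first cut and be constant on each of the following $J+1$ blocks. The sums of $x^0$ over these blocks are chosen to be
\[
M+g_1^2,\qquad (-1)^{j-1}(g_{j-1}^2+g_j^2)\quad(2\le j\le J),\qquad (-1)^Jg_J^2 .
\]
Then $U_i(0)=M$ on the links of pipe $1$, and $U_i(0)=(-1)^jg_j^2$ on gate $j$. At every cut, $U_i(0)$ equals the capacity multiplied by the sign of the jump of $x^0$.

Inside each block, $U_i(0)$ is monotone in $i$. Its absolute value is thus at most $M$ in the first block, and at most $g_{j-1}^2$ in block $j\ge2$. By (\ref{F2}) and (\ref{F1}), these bounds do not exceed the capacities inside the blocks $1,\dots,J$. In the last block, $|U_i(0)|\le1$. Lemma \ref{eigen} gives $T_0(x^0)=1$. Furthermore,
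\[
2M\le\mu=2M+4\sum_{j=1}^Jg_j^2\le3M,\qquad
\min_{i\in I_1}U_i(0)\ge M-\frac{v_1\mu}{A_1}\ge M-\varepsilon_1\mu .
\]

\emph{Step 4: pulses and pauses.}
The gain begins with $J$ continuous pulses, each vanishing at its endpoints. They are separated by pauses on which $h=0$.

For $j\ge2$, the pause before pulse $j$ has length $\mu/(K_jg_{j-1}^2)$. Apply (\ref{pause}) to the central layer and $A_j$, with $\eta=\mu/A_j$ and with gate $j-1$ as the exceptional link. This is allowed by (\ref{F1}), and gate $j-1$ belongs to $I_{j-1}'$. Hence
\[
\min_{I_j}U_i\ \text{(after the pause)}\ \ge\ \min_{I_{j-1}'}U_i\ \text{(before the pause)}-2\varepsilon_j\mu .
\]

Let $R_j$ be the resistance of $I_j'$. Pulse $j$ has integral $\tau_j=\varepsilon_jB_jR_j$, and its duration is at most $\varepsilon_j\mu R_j/|I_j'|$. Apply (\ref{heat}) to the central layer and $B_j$, with $\eta=\mu/B_j$. Since $\nu_j'/B_j=\varepsilon_j^3$, the right-hand side is at most
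\[
(\varepsilon_j^3+\varepsilon_j+2\varepsilon_j+\varepsilon_j)\mu\le5\varepsilon_j\mu .
\]
The three links of $I_j'\setminus I_j$ have total resistance at most $3/g_j^2$, whereas pipe $j$ alone has resistance $\ell_j/v_j^2=K_j/g_j^2$. Their weight in $\bar U$ is therefore at most $3\varepsilon_j$. As any two of the $U_i$ differ by at most $\mu$, one obtains
\[
\min_{I_j'}U_i\ \text{(after the pulse)}\ \ge\ \min_{I_j}U_i\ \text{(before the pulse)}-8\varepsilon_j\mu .
\]

Let $t^*$ be the end of pulse $J$. The set $I_J'$ contains every link of the right half, and $U$ is even. Summing the losses gives, on every link of the graph,
\begin{equation}\label{pumped}
U_i(t^*)\ge M-10\mu\sum_j\varepsilon_j\ge M-\frac{30}{64}M\ge\frac M2 .
\end{equation}
Note that $t^*>1$, because the pause before pulse $2$ already has length greater than one.

\emph{Step 5: completing the generator.}
Lemma \ref{slow} applies with $N=B_J$. Indeed, $n=2N+2\nu_J'+v_1\le(2+3\varepsilon_J^3)N$, which also gives $\gamma\ge1/2$. With $R$ the total resistance,
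\[
\lambda_2\sum_j\tau_j\le\frac3{NR}\sum_j\varepsilon_jNR\le\frac3{64}<\ln\frac1q .
\]
One further pulse can therefore bring the contraction factor to exactly $q$.

For the first statement, precede this pulse by a pause of length $M/4$. By (\ref{pumped}), the value of $U$ on gate $J$ is still at least $M/4$ at the end of the pause. Hence $T_h\ge M/4$.

For the second statement, start the pulse at $t^*$ and give it duration $qM/(8m)$. Lemma \ref{slow} and (\ref{pumped}) show that gate $J$ satisfies $U_*(t_s)\ge qM/4-qM/8$. Then (\ref{bridge}) gives $T_h\ge t_s+qM/8$. Since $M\ge cm$, both statements follow.
\end{proof}

\begin{remark}
Only the integral and the duration of each pulse were used. The gain can therefore be chosen to vanish at the moment when half of its integral has been spent. It then comes from two successive generators of equal strength, as in \cite{Chen}.
\end{remark}

\begin{remark}
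Replacing the exponents $6$ and $7$ in Step 1 by $s$ and $s+1$, for an integer $s\ge6$, changes only the constants. It gives $n=O(W\Pi_J^5)=O(W^{1+5/s})$. The worst slowdown on graphs with at most $n$ agents is therefore $n^{2-o(1)}$.
\end{remark}

\subsection{Slowdown by a Constant Gain}
For constant $h>0$, the usual Lyapunov argument gives
\[
T_h\le\frac1{h\lambda_2}\ln\big(1+h\sqrt{\lambda_2}\,\|x^0\|_2\big),
\]
and this estimate decreases with $h$. The actual settling time need not.

\begin{theorem}\label{const}
Let $h>0$ be constant. For every graph and every initial error,
\[
T_h(x^0)\le12\sqrt m\,\big(1+\ln(1+m)\big)\,T_0(x^0).
\]
For every sufficiently large $m$, there are a graph with at most $m$ edges and a nonzero initial error with $T_h(x^0)\ge c\,m^{2/5}\,T_0(x^0)$. The graph and the constant $c>0$ do not depend on $h$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Rescaling preserves the class of constant gains, so assume $T_0=1$. Write $x^0=DF$ with $\|F\|_\infty\le1$. Then
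\begin{equation}\label{split}
x=D\Sigma-DG,\qquad\Sigma=F-\int_0^t\sigma,\qquad G=h\int_0^tD^Tx,\qquad\|\Sigma\|_\infty\le1+t .
\end{equation}
We first show that $\|G\|_2\le5\sqrt m$ at all times. Put $Y=\|x\|_2^2$ and $V=\|D^Tx\|_1$. One has $\dot Y\le-2V$ and
\[
\tfrac d{dt}\|G\|_2^2=2h(\Sigma^TD^Tx-Y)\le2h(1+t)V-2hY .
\]
Therefore $\|G\|_2^2+h(1+t)Y$ is nonincreasing.

To bound this quantity at an early time, let $E=(x^TL^+x)^{1/2}$. The matrix $D^TL^+D$ is the orthogonal projection onto the range of $D^T$. Hence $E(0)\le\sqrt m$ and
\[
\tfrac12\tfrac d{dt}E^2\le-hY+\sqrt m\,E .
\]
It follows that $E\le(1+t)\sqrt m$ and $h\int_0^1Y\le2m$. Thus $hY(t_0)\le2m$ for some $t_0\le1$. Since $G$ lies in the range of $D^T$, (\ref{split}) gives $\|G\|_2\le\|\Sigma\|_2+E\le4\sqrt m$ on $[0,1]$. By monotonicity from $t_0$ onward, $\|G\|_2^2\le20m$ at all times.

Now put $P=\|x\|_1/2$ and $\chi=|\partial S(t)|$, as in Lemma \ref{basic}. By (\ref{cut}) and (\ref{split}), $P\le(1+t)\chi+5\sqrt{m\chi}$. Since $\dot P\le-\chi$,
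\[
\tfrac d{dt}\big[(1+t)P\big]\le5\sqrt{m\chi}.
\]
Let $H=\max_t(1+t)P(t)$ and $\Lambda=1+\ln(1+m)$. Lemma \ref{basic} gives $T_h\le P(0)\le m$. Integration by parts yields
\[
\int_0^{T_h}(1+t)\chi\le P(0)+\int_0^{T_h}P\le H\Lambda .
\]
By the Cauchy--Schwarz inequality, $\int_0^{T_h}\sqrt\chi\le\Lambda\sqrt H$. Hence $H\le m+5\Lambda\sqrt{mH}$, and so $\sqrt H\le6\Lambda\sqrt m$. Finally, $P(T_h/2)\ge T_h/2$ gives $T_h\le2\sqrt H$, which proves the upper bound.

\emph{Lower bound.} By rescaling the initial error, it suffices to treat one convenient value of $h$. For $\varepsilon\in(0,1)$, take $\mathcal H(v,N)$ and its initial error $x^0$, with
\[
h=\nu/\varepsilon^3,\qquad N=\lceil\mu h/\varepsilon\rceil,\qquad \eta=\mu/N .
\]
Here $\nu$ and $\mu$ depend only on $v$, and $h\eta\le\varepsilon$. Applying (\ref{heat}) to the end layers on $[0,\varepsilon]$ shows that the bridge satisfies $U_*(\varepsilon)\ge\bar U(0)-C\varepsilon v^2$.

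Use the notation from the proof of Lemma \ref{equal}. By (\ref{Z1}), $Z\le\nu R\mathcal E$, and so $\frac d{dt}\sqrt Z\le-h\sqrt{\mathcal E/(\nu R)}$. Together with (\ref{Z2}), this gives
\[
\int_\varepsilon^\infty h\sqrt{\mathcal E}\le\sqrt{\nu RZ(\varepsilon)}\le\varepsilon\mu R .
\]
The jump of $x$ across the bridge is at most $2\eta+\sqrt{\mathcal E}$ in absolute value. Thus $|\dot U_*|\le1+2\varepsilon+h\sqrt{\mathcal E}$. As $U_*$ vanishes at time $T_h$,
\begin{equation}\label{constlow}
T_h\ge\frac{\bar U(0)-C\varepsilon v^2}{1+2\varepsilon}.
\end{equation}
Fix a sufficiently small absolute $\varepsilon$. By (\ref{mean}), $T_h\ge v^2/4$ for large $v$, while $T_0=1$ and the graph has $O(v^5)$ edges. This proves the lower bound.
\end{proof}

\begin{remark}
The node-wise signum term in the undirected leader-following observer of \cite{Chen} behaves differently. Without disturbances, its scaled velocity error satisfies $\dot e\in-h(L+B)e-\Sgn((L+B)e)$, where $B\neq0$ is the nonnegative diagonal pinning matrix. At almost every time at which $\max_ie_i>0$, all maximizing coordinates have the same derivative. By connectivity, one of them has $((L+B)e)_i>0$, so the maximum decreases at rate at least one. The minimum is treated in the same way. For $h\equiv0$, no coordinate moves faster than one. Hence $T_h\le\|e(0)\|_\infty\le T_0$, and this error is never delayed.
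\end{remark}

\subsection{The Signum--Laplacian Inequality}
Lemma 4 of \cite{Chen} asserts that, on every connected graph,
\begin{equation}\label{ineq}
z^TLD\sgn(D^Tz)\ge\lambda_2\|D^Tz\|_1\quad\text{for all }z\in\mathbb R^n .
\end{equation}
Along $\dot z=-Lz$, the left-hand side is minus the derivative of $\|D^Tz\|_1$. Thus (\ref{ineq}) implies
\begin{equation}\label{decay}
\|D^Te^{-\tau L}z\|_1\le e^{-\lambda_2\tau}\|D^Tz\|_1\qquad(\tau\ge0).
\end{equation}
By duality, the linear term could then never increase the largest ratio $|\sum_{i\in S}x_i|/|\partial S|$. An increase of this ratio is what causes the slowdown in Theorem \ref{given}.

Inequality (\ref{ineq}) does hold on complete graphs, where $LD=nD$. The next theorem shows that it is exceptional. Its diameter argument adapts the semigroup proof of discrete Bonnet--Myers bounds \cite{LMP}; see \cite{MW} for the analogue of (\ref{decay}) in the maximum norm.

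\begin{theorem}\label{lemmafix}
\begin{enumerate}
\item If (\ref{ineq}) holds on a graph of maximum degree $\Delta$, then $\lambda_2$ is an integer and the diameter is at most $2\Delta/\lambda_2$. Hence (\ref{ineq}) holds on only finitely many graphs of each maximum degree.
\item On every graph, for all $z$ and $\tau\ge0$,
\begin{equation}\label{true}
\|D^Te^{-\tau L}z\|_1\le\frac{1+\sqrt m}2\,e^{-\lambda_2\tau}\|D^Tz\|_1 .
\end{equation}
On $\mathcal H_v$, this bound is attained up to a factor $1-o(1)$ as $v\to\infty$, uniformly for $\lambda_2\tau\ge\ln2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\phi$ be an eigenvector for $\lambda_2$, and let $\sigma=\sgn(D^T\phi)$. The set $\mathcal C=\{z:\sgn(D^Tz)=\sigma\}$ is relatively open in a subspace defined by rational equations. By (\ref{ineq}), the linear function $z^T(L-\lambda_2I)D\sigma$ is nonnegative on $\mathcal C$. It vanishes at $\phi\in\mathcal C$, so it vanishes on all of $\mathcal C$. At a rational point of $\mathcal C$, this gives $\lambda_2=z^TLD\sigma/\|D^Tz\|_1\in\mathbb Q$. A rational eigenvalue of an integer matrix is an integer.

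Next let $f$ be the graph distance from an agent $i$, and let $z(\tau)$ solve $\dot z=-Lz$ from the indicator of $i$. Since $\|D^Tf\|_\infty\le1$, (\ref{decay}) gives
\[
\tfrac d{d\tau}f^Tz\le\|D^Tz\|_1\le\Delta e^{-\lambda_2\tau}.
\]
Integrating over $[0,\infty)$ shows that the mean distance from $i$ is at most $\Delta/\lambda_2$. Averaging the triangle inequality gives the diameter bound. As $\lambda_2\ge1$, the number of agents is bounded in terms of $\Delta$.

For the second statement, put $q=e^{-\lambda_2\tau}$. Let $\Gamma$ equal $e^{-\tau D^TD}$ on the range of $D^T$ and zero on its orthogonal complement. Then $D^Te^{-\tau L}=\Gamma D^T$ and $\|\Gamma-\frac q2I\|_2\le q/2$. For $y=D^Tz$ and $\|F\|_\infty\le1$,
\[
F^T\Gamma y\le\frac q2\big(F^Ty+\sqrt m\,\|y\|_2\big)\le\frac q2(1+\sqrt m)\|y\|_1 ,
\]
which proves (\ref{true}).

On $\mathcal H_v$, let $z$ be the indicator of the last two layers, so that $\|D^Tz\|_1=1$. Write $x^0=DF$ with $\|F\|_\infty\le1$. Applying (\ref{voc}) and (\ref{low}) to any generator gain with integral $\tau$ gives
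\[
\|D^Te^{-\tau L}z\|_1\ge z^Te^{-\tau L}x^0\ge\Big(\frac12-o(1)\Big)q\sqrt m .\qedhere
\]
\end{proof}

\section{Numerical examples}\label{sec4}
The values below are evaluated from the formulas of Section \ref{sec3}. They are not simulation results.

\textbf{Example 1.} On the path with four agents, take $z=(0,1,9,10)^T$. Then $Lz=(-1,-7,7,1)^T$ and $D\sgn(D^Tz)=(-1,0,0,1)^T$. The left-hand side of (\ref{ineq}) is $2$, whereas the right-hand side is $10(2-\sqrt2)\approx5.86$.

\textbf{Example 2.} Fix $v$ and let $\varepsilon\to0$ in (\ref{constlow}). For large $N$ and a suitably scaled initial error, a constant gain gives a slowdown of at least $u(v)-o(1)$ on $\mathcal H(v,N)$. One has $u(3)=45/16$ and $u(10)\approx44.9$. Thus a pipe of width three is enough to more than double the settling time.

\textbf{Example 3.} Take $k=2$ and $\delta=0.01$, as in the simulations of \cite{Chen}, and let $b_1=1/(2\lambda_2)$. A single generator then has $q=1/101$. By Theorem \ref{given}, the limiting slowdown for large errors is at most one when $m\le101^2$. By (\ref{low}), it is at least $u(v)/101-o(1)$ on $\mathcal H(v,N)$ as $N\to\infty$. This exceeds one for $v=15$ and is about $12.1$ for $v=50$. With two successive generators, the corresponding thresholds are $m\le101^4$ and $v=144$. For a strongly tuned generator and large errors, the slowdown is therefore confined to large networks.

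\section{Conclusions}\label{sec5}
In this paper, the settling time of a signum average tracking observer has been compared with and without its linear term, on connected unweighted undirected graphs and in the absence of disturbances. For a contraction factor $q\le1/2$, the worst slowdown has order $q\sqrt m$ for a given generator and large errors, and order $m$ over all generator shapes. The signum--Laplacian inequality has been replaced by an asymptotically sharp estimate.

Some quantitative questions remain. The two bounds of Theorem \ref{given} differ by a factor of two, and the constant in Theorem \ref{worst} is very small and has not been optimized. For constant gains, the exponent has only been located between $2/5$ and $1/2$. The lower bounds are instances of the model of \cite{Chen}, but the upper bounds have not been extended to references with unequal velocities.

\begin{thebibliography}{99}
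\bibitem{Kia} S. S. Kia, B. Van Scoy, J. Cort\'es, R. A. Freeman, K. M. Lynch, and S. Mart\'inez, ``Tutorial on dynamic average consensus: The problem, its applications, and the algorithms,'' \emph{IEEE Control Syst. Mag.}, vol. 39, no. 3, 2019.
\bibitem{Olfati} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 9, 2004.
\bibitem{CCR} F. Chen, Y. Cao, and W. Ren, ``Distributed average tracking of multiple time-varying reference signals with bounded derivatives,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 12, 2012.
\bibitem{Zhao} Y. Zhao, Y. Liu, Z. Li, and Z. Duan, ``Distributed average tracking for multiple signals generated by linear dynamical systems: An edge-based framework,'' \emph{Automatica}, vol. 75, 2017.
\bibitem{Coraggio} M. Coraggio, P. DeLellis, and M. di Bernardo, ``Convergence and synchronization in networks of piecewise-smooth systems via distributed discontinuous coupling,'' \emph{Automatica}, vol. 129, 2021.
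\bibitem{Polyakov} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 8, 2012.
\bibitem{Song} Y. Song, Y. Wang, J. Holloway, and M. Krsti\'c, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol. 83, 2017.
\bibitem{Morasso} P. Morasso, V. Sanguineti, and G. Spada, ``A computational theory of targeting movements based on force fields and topology representing networks,'' \emph{Neurocomputing}, vol. 15, 1997.
\bibitem{Ning} B. Ning, Q.-L. Han, and Z. Zuo, ``Practical fixed-time consensus for integrator-type multi-agent systems: A time base generator approach,'' \emph{Automatica}, vol. 105, 2019.
\bibitem{AbdelAal} O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.
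\bibitem{Chen} Q. Chen, Y. Zhao, G. Wen, G. Shi, and X. Yu, ``Fixed-time cooperative tracking control for double-integrator multi-agent systems: A time-based generator approach,'' arXiv:2009.01490, 2020.
\bibitem{Bungert} L. Bungert, M. Burger, A. Chambolle, and M. Novaga, ``Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals,'' arXiv:1901.06979, 2019.
\bibitem{Mazon} J. M. Maz\'on, M. Solera, and J. Toledo, ``The total variation flow in metric random walk spaces,'' arXiv:1905.01130, 2019.
\bibitem{CKMST} P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman, and S.-H. Teng, ``Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs,'' in \emph{Proc. 43rd ACM Symp. Theory of Computing}, 2011.
\bibitem{Braess} D. Braess, ``\"Uber ein Paradoxon aus der Verkehrsplanung,'' \emph{Unternehmensforschung}, vol. 12, 1968.
\bibitem{Ghapani} S. Ghapani, S. Rahili, and W. Ren, ``Distributed average tracking of physical second-order agents with heterogeneous unknown nonlinear dynamics without constraint on input signals,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 3, 2019.
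\bibitem{Filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{Nash} J. Nash, ``Continuity of solutions of parabolic and elliptic equations,'' \emph{Amer. J. Math.}, vol. 80, 1958.
\bibitem{LMP} S. Liu, F. M\"unch, and N. Peyerimhoff, ``Bakry-\'Emery curvature and diameter bounds on graphs,'' arXiv:1608.07778, 2016.
\bibitem{MW} F. M\"unch and R. K. Wojciechowski, ``Ollivier Ricci curvature for general graph Laplacians: Heat equation, Laplacian comparison, non-explosion and diameter bounds,'' arXiv:1712.00875, 2017.
\end{thebibliography}
\end{document}
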